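# On the Number of Solutions of Phase Retrieval for Sharp-Edged Objects in Multidimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**: We count solutions of phase retrieval in dimension $d\ge2$, among all compactly supported distributions and modulo trivial ambiguities. Our objects are sharp-edged: they are smooth on the closure of a bounded open set $D$ with smooth boundary, have no zeros on $\partial D$, and vanish outside. For convex $D$, some such object has infinitely many solutions if and only if $D$ is an affine image of a body of constant width. In that case we construct a continuum of positive sharp-edged solutions. For non-convex or disconnected $D$, we prove finiteness under an explicit condition on the boundary points with one given normal direction. We also show that the Fourier transform of the indicator of a smooth convex body has finitely many irreducible factors unless the body is an ellipsoid.

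## 1 Introduction

Phase retrieval is the problem of recovering a compactly supported function $f$ from the values of $|\hat f|$ on $\mathbb R^d$, where
$$\hat f(p)=\int_{\mathbb R^d}e^{ip\cdot x}f(x)\,dx. \tag{1}$$
These data do not distinguish $f$ from the *associated* functions
$$e^{i\alpha}f(x-y), \tag{2}$$
$$e^{i\alpha}\overline{f(-x+y)}, \tag{3}$$
where $\alpha\in\mathbb R$, $y\in\mathbb R^d$. By a *solution* for $f$ we mean any compactly supported distribution $g$ with $|\hat g|=|\hat f|$ on $\mathbb R^d$. We write $\mathcal N(f)$ for the number of solutions modulo association.

For $d=1$, solutions come from conjugating non-real zeros of $\hat f$, and $\mathcal N(f)$ is typically infinite; see [16]. For $d\ge2$, irreducible factors of the entire function $\hat f$ take the place of zeros; see, for example, [11], [12], [15]. Non-uniqueness is then often regarded as exceptional, especially for disconnected supports; see [4].

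Novikov and Xu [9] opposed this view with two constructions. The first, oblique tensorization, conjugates hyperplanes of zeros. Combined with a convolution, it gives infinitely many non-associated smooth functions with one Fourier modulus inside any open set. The second is
$$f=\mathcal Ab,\qquad g=\mathcal A^*b, \tag{4}$$
where $\mathcal A$ is a differential operator with constant coefficients and $\mathcal A^*$ is its adjoint. A version with difference operators is given in [10].

We ask how far such examples can be pushed when the object has a definite edge and no interior singularities. Throughout, $d\ge2$ and $D\subset\mathbb R^d$ is a non-empty bounded open set with $C^\infty$ boundary, not necessarily connected. Let $\delta\in C^\infty(\overline D)$ be positive in $D$ and equal to the distance from $\partial D$ near $\partial D$. For $\gamma\ge0$, let $E^\gamma(D)$ be the space of complex-valued functions
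$$f=\delta^\gamma\rho\,\chi_D,\qquad \rho\in C^\infty(\overline D), \tag{5}$$
where $\chi_D$ is the indicator of $D$. We call $f$ *sharp-edged*, and write $f\in S^\gamma(D)$, if $\rho$ has no zeros on $\partial D$. We call $f$ *positive* if $\rho>0$ on $\overline D$. The basic case $\gamma=0$ is that of a jump.

Our results are of three kinds.

First, we settle the question for convex $D$. Every $f\in S^\gamma(D)$ has $\mathcal N(f)<\infty$, unless $D$ is an affine image of a body of constant width. Each exceptional $D$ carries a continuum of non-associated positive functions in $S^\gamma(D)$ with one Fourier modulus; see Theorem 3.1. For $f=\chi_D$ with convex $D$, only ellipsoids give infinitely many irreducible factors; see Theorem 3.2.

Second, construction (4) is complete, up to association, for pairs of sharp-edged functions on convex domains, provided that the edge satisfies an asymmetry condition in one direction; see Theorem 3.3.

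Third, for general $D$ we prove finiteness when the boundary points with one given non-degenerate normal direction cannot be matched by parallel chords; see Theorem 3.4. No separation between the components is required. On the other hand, no bound on $\mathcal N(f)$ in terms of $D$ alone is possible; see Theorem 3.5.

The closest earlier results concern indicators. Berenstein and Yang [1], [2] characterized balls by the presence of infinitely many spheres centered at $0$ in the zero set of $\hat\chi_D$. In our problem the components of the zero set are unknown and may be transcendental. Kobayashi [7] found the asymptotics of this set for smooth convex bodies of positive curvature. Bianchi [3] used them to prove that such bodies are determined within their class by $|\hat\chi_D|$. He also asked for geometric conditions which exclude a factorization of $\hat\chi_D$. Theorem 3.2 answers the corresponding question about infinitely many factors, for smooth convex bodies.

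## 2 Preliminaries

For an entire function $F\not\equiv0$ on $\mathbb C^d$, let $Z(F)$ be its zero set, $\operatorname{div}F$ its divisor, and $F^*(p)=\overline{F(\bar p)}$. A *component* of $Z(F)$ always means an irreducible component. The components form a locally finite family. If $g$ is a solution for $f$, then
$$\hat g\,\hat g^*=\hat f\hat f^*\quad\text{on }\mathbb C^d. \tag{6}$$
The following consequence is standard.

**Lemma 2.1**: *Let $f\neq0$. Two solutions whose Fourier transforms have the same divisor are related by (2). If $Z(\hat f)$ has finitely many components, then $\mathcal N(f)<\infty$.*

Indeed, the quotient of the two transforms is a zero-free entire function of order at most one with modulus one on $\mathbb R^d$. Hence it equals $e^{i\alpha+iy\cdot p}$. For the second statement, (6) leaves only finitely many possibilities for $\operatorname{div}\hat g$.

We use the following case of the theorem on canonical functions; see Chapter 3 of [8].

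**Theorem 2.1 (Lelong, Stoll)**: *Let $F\not\equiv0$ be entire of order at most one, and let $Z$ be a divisor with $0\le Z\le\operatorname{div}F$. Then $Z=\operatorname{div}P$ for an entire function $P$ of order at most one.*

Let $P$ be such a function, with $P(0)\ne0$. Counting zeros with multiplicity, put
$$T_m(z)=\sum_{t\in\mathbb C:\ P(tz)=0}t^{-m},\qquad z\in\mathbb C^d,\quad m\ge2. \tag{7}$$
Hadamard's factorization of $t\mapsto P(tz)$ shows that $-T_m/m$ is the term of degree $m$ in the Taylor series of $\log P$. Thus, *$T_m$ is a homogeneous polynomial of degree $m$*, and near $0$
$$\log P=(\text{affine function})-\sum_{m\ge2}T_m/m. \tag{8}$$
If $P$ has a zero, then some $T_m\not\equiv0$. Consequently, a component of $Z(\hat f)$ that does not contain $0$ meets the line $\mathbb C\theta$ for almost every $\theta\in\mathbb S^{d-1}$.

For $\theta\in\mathbb S^{d-1}$, let $X_\theta$ be the set of points of $\partial D$ with normal $\pm\theta$. We call $\theta$ *regular* if the Gauss curvature does not vanish on $X_\theta$. By Sard's theorem, regular directions form an open set of full measure. Near a regular direction, $X_\theta$ consists of finitely many points $x_j(\theta)$ depending smoothly on $\theta$.

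For convex $D$, let $h$ be the support function and $w(\theta)=h(\theta)+h(-\theta)$ the width. For regular $\theta$, let $x(\theta)$ be the boundary point with outer normal $\theta$, and $\kappa(\theta)$ the Gauss curvature there. Since $w$ is the support function of $D-D$, the following are equivalent:

- $D-D$ is an ellipsoid;
- $w^2$ is a quadratic form;
- $D$ is an affine image of a body of constant width.

In this case all directions are regular, because a body of constant width $w$ lies in a tangent ball of radius $w$ at each boundary point. Note that the classes $E^\gamma$, $S^\gamma$ are preserved by linear changes of variables.

The next lemma collects standard asymptotics; for convex indicators, compare [7], [3]. Put $\nu=\gamma+(d+1)/2$.

**Lemma 2.2**: *Let $f\in E^\gamma(D)$, and let $\theta_0$ be regular. The following statements hold uniformly for $\theta$ near $\theta_0$.*

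*(i) If $f\in S^\gamma(D)$, there are continuous non-vanishing functions $a_j$ such that, for bounded $p\in\mathbb C^d$,*
$$\lambda^\nu\hat f(\lambda\theta+p)=\sum_ja_j(\theta)e^{i(\lambda\theta+p)\cdot x_j(\theta)}+O(1/\lambda),\qquad\lambda\to+\infty. \tag{9}$$

*(ii) If $f\in S^\gamma(D)$, and $\theta_0\cdot x$ has a unique maximum point and a unique minimum point in $\overline D$, then all zeros of $t\mapsto\hat f(t\theta)$ lie in a strip $|\operatorname{Im}t|\le M$.*

*(iii) If $D$ is convex, then*
$$\hat f(t\theta)=e^{ith(\theta)}A(it,\theta)+e^{-ith(-\theta)}A(-it,-\theta), \tag{10}$$
*where $A$ is entire in its first argument and*
$$A(s,\theta)\sim\sum_{j\ge0}\alpha_j(\theta)s^{-\nu-j} \tag{11}$$
*as $s\to\infty$ in any half-plane $\operatorname{Re}s\ge-M$. The expansion can be differentiated in $s$, the $\alpha_j$ are smooth, and*
$$\alpha_0(\theta)=\Gamma(\gamma+1)(2\pi)^{(d-1)/2}\rho(x(\theta))\,\kappa(\theta)^{-1/2}. \tag{12}$$

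*Proof.* (i) Use a partition of unity. Pieces away from $X_{\theta_0}$ contribute $O(\lambda^{-\infty})$, by integration by parts, performed tangentially near $\partial D$. Near $x_j$, use boundary normal coordinates. Stationary phase in the tangential variables ([6], Section 7.7) gives a factor $\lambda^{-(d-1)/2}$. The remaining integral of $\delta^\gamma e^{\pm i\lambda\delta}$ times a smooth amplitude gives $\lambda^{-\gamma-1}$ ([5], Section 2.8). The leading coefficient is a non-zero multiple of $\rho(x_j)$. The same computation gives, for some $N$ and all smooth $\psi$,
$$\Big|\int f\psi\,e^{i\lambda\theta\cdot x}dx\Big|\le C\|\psi\|_{C^N(\overline D)}(1+|\lambda|)^{-\nu},\qquad\lambda\in\mathbb R. \tag{13}$$

(ii) Put $u=\max_{x'\in\overline D}\theta\cdot x'-\theta\cdot x$. By the Morse lemma, near the maximum point $D=\{u>|z|^2\}$ in suitable coordinates $(u,z)$. Rescaling $z$ by $\sqrt u$ shows that the integral of $f$ over the hyperplane of level $u$ equals $u^{\nu-1}r(u,\theta)$ for small $u>0$. Here $r$ is smooth up to $u=0$.

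Let $\eta(u)$ be a cutoff with small support, equal to $1$ on $[0,2a]$, $a>0$. By Watson's lemma, $\int f\eta(u)e^{-su}dx$ has an expansion (11), (12). For $\operatorname{Re}s\ge0$, estimate (13) with $\psi=(1-\eta(u))e^{-u\operatorname{Re}s}$ gives
$$\int f\,(1-\eta(u))e^{-su}dx=O\big(|s|^{-\nu}e^{-a\operatorname{Re}s}\big).$$
Since $\alpha_0\neq0$, the sum of the two integrals does not vanish for large $\operatorname{Re}s$. Take $s=it$, and repeat the argument for $-\theta$.

(iii) For convex $D$ the hyperplane integral is smooth for $0<u<w(\theta)$. Put $A(s,\theta)=\int f\eta(u/w)e^{-su}dx$, where now $\eta(\tau)+\eta(1-\tau)=1$ and $\eta=1$ on $[0,1/3]$. This gives (10), and Watson's lemma applies as before. ∎

**Lemma 2.3**: *Let $D$ be convex with all directions regular. Then:*

*(i) every sequence $\alpha_j\in C^\infty(\mathbb S^{d-1})$ occurs in (11) for some $f\in E^\gamma(D)$;*

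*(ii) if $f\in E^\gamma(D)$, and a distribution $g$ supported in $\overline D$ satisfies $\hat g-\hat f=O(|p|^{-\infty})$ on $\mathbb R^d$, then $g\in E^\gamma(D)$, with the same boundary values of $\rho$.*

*Proof.* A function in $E^{\gamma+j}(D)\subset E^\gamma(D)$ has $\alpha_0=\dots=\alpha_{j-1}=0$. Its coefficient $\alpha_j$ can be prescribed, by (12) with $\gamma+j$ in place of $\gamma$, since $\theta\mapsto x(\theta)$ is a diffeomorphism. So we can choose the Taylor coefficients of $\rho$ in $\delta$ successively and apply Borel's lemma. In (ii), $g-f$ is smooth and vanishes outside $\overline D$, so it vanishes to infinite order on $\partial D$. ∎

## 3 The main results

### 3.1 The case of convex support

**Theorem 3.1**: *Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded convex domain with $C^\infty$ boundary, and let $\gamma\ge0$. Then:*

*(i) if $D-D$ is not an ellipsoid, then for every $f\in S^\gamma(D)$ the set $Z(\hat f)$ has finitely many components, and $\mathcal N(f)<\infty$;*

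*(ii) if $D-D$ is an ellipsoid, then $S^\gamma(D)$ contains a continuum of pairwise non-associated positive functions with the same Fourier modulus.*

No curvature assumption is made, and the competing solutions in (i) are arbitrary. Since $\gamma$ may be large, vanishing at the edge to a high but finite order does not restore the infinite families of [9].

Item (i) is proved in Section 4, and item (ii) in Section 8.

**Theorem 3.2**: *Let $D$ be as in Theorem 3.1. Then $Z(\hat\chi_D)$ has infinitely many components if and only if $D$ is an ellipsoid. In all cases, $\mathcal N(\chi_D)<\infty$.*

Theorem 3.2 is proved in Section 5.

**Theorem 3.3**: *Let $D$, $D'$ be as in Theorem 3.1, let $f\in S^\gamma(D)$, $g\in S^{\gamma'}(D')$, and let $|\hat f|=|\hat g|$ on $\mathbb R^d$. Suppose that $f$ satisfies*
$$\frac{|\rho(x(\theta))|^2}{\kappa(\theta)}\ne\frac{|\rho(x(-\theta))|^2}{\kappa(-\theta)} \tag{14}$$
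*for at least one regular $\theta$. Then, after $g$ is replaced by an associated function, $D'=D$ and (4) holds for a differential operator $\mathcal A$ with constant coefficients and a distribution $b$ supported in $\overline D$.*

This is a converse to Theorem 3.3 of [9], and a counterpart of Bianchi's theorem [3] for variable densities. It is proved in Section 6. Condition (14) cannot be dropped; see Remark 8.1.

### 3.2 The case of non-convex or disconnected support

We call a finite set $X\subset\mathbb R^d$ *paired* if there is a direction such that no line in this direction contains exactly one point of $X$. Equivalently, each point can be joined to another one so that all these chords are parallel.

**Theorem 3.4**: *Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded open set with $C^\infty$ boundary. Suppose that $X_\theta$ is not paired for some regular $\theta$. Then, for every $\gamma\ge0$ and $f\in S^\gamma(D)$, the set $Z(\hat f)$ has finitely many components, and $\mathcal N(f)<\infty$.*

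Theorem 3.4 is proved in Section 7. Its hypothesis is stable under small smooth deformations of $D$. If $X_\theta$ has at least three points, the hypothesis can be achieved by an arbitrarily small deformation which moves these points independently.

**Remark 3.1**: *Theorem 3.4 applies to any two non-homothetic ellipsoids with disjoint closures.*

Indeed, let the centers be $0$ and $y$, and let $h_1,h_2$ be the support functions of the centered ellipsoids. Then $X_\theta=\{\pm\nabla h_1(\theta),\,y\pm\nabla h_2(\theta)\}$. If this set is always paired, then by analyticity either $\nabla h_1\wedge\nabla h_2\equiv0$, or $y\wedge\nabla(h_1\pm h_2)\equiv0$ for one of the signs. In the first case $h_1/h_2$ is constant. In the second case $h_1\pm h_2$ is a multiple of $|y\cdot\theta|$, so it vanishes by smoothness. Both cases are excluded.

**Theorem 3.5**: *Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded open set with $C^\infty$ boundary, and let $\gamma\ge0$. Then:*

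*(i) $S^\gamma(D)$ contains arbitrarily large finite families of pairwise non-associated positive functions with the same Fourier modulus;*

*(ii) it contains such a family of the cardinality of the continuum if $D=D_1\cup\dots\cup D_n$, where the $D_k$ are convex with disjoint closures, and all $D_k-D_k$ equal one ellipsoid.*

Item (i) is a simple variation on Theorem 3.5 of [9], with positive functions whose support is exactly $\overline D$. In item (ii), the positions of the pieces are arbitrary and their shapes may differ. Theorem 3.5 is proved in Section 8. We do not classify the remaining non-convex sets, for which $X_\theta$ is paired in every regular direction.

## 4 Proof of Theorem 3.1 (i)

The large zeros on the lines $\mathbb C\theta$ form sheets, as in [7]. We use the polynomials (7) to test which sheets can make up a component. For algebraic sets, a similar use of symmetric functions is known as the trace test; see [14].

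**Lemma 4.1**: *Let $D$ be convex and $f\in S^\gamma(D)$. Let $U$ be a closed cap of regular directions with $U\cap(-U)=\emptyset$, or let $U=\mathbb S^{d-1}$ if all directions are regular. There are continuous functions $t_k$, $k\ge k_0$, on $U\cup(-U)$ with the following properties. For $\theta\in U$, the numbers $t_k(\theta)$ and $-t_k(-\theta)$ are simple zeros of $t\mapsto\hat f(t\theta)$, and the other zeros are uniformly bounded. Moreover, uniformly in $\theta$,*
$$w(\theta)t_k(\theta)=\lambda_k+c(\theta)+c_1(\theta)/\lambda_k+O(k^{-2}), \tag{15}$$
*where $\lambda_k-2\pi k$ is a real constant, $c$ and $c_1$ are continuous, $c$ is odd, and*
$$\operatorname{Im}c(\theta)=\log|\alpha_0(\theta)/\alpha_0(-\theta)|. \tag{16}$$

*Proof.* By Lemma 2.2 (ii), all zeros lie in a fixed strip. In any such strip, for large $\operatorname{Re}t$, formulas (10), (11) turn the equation $\hat f(t\theta)=0$ into
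$$e^{itw(\theta)}=-e^{i\pi\nu}\,\frac{\alpha_0(-\theta)}{\alpha_0(\theta)}\Big(1+\frac{\beta(\theta)}t+O(t^{-2})\Big), \tag{17}$$
with continuous $\beta$. Write $\alpha_0(-\theta)/\alpha_0(\theta)=e^{ic_0(\theta)}$ with continuous $c_0$. This is possible also on the whole circle, where the quotient has winding number zero. On two opposite caps we can take $c_0$ odd. On the sphere, $c_0(\theta)+c_0(-\theta)$ is a constant in $2\pi\mathbb Z$. Let $c$ be the odd part of $c_0$.

Take logarithms in (17). By Rouché's theorem, each branch with large index $k$ gives exactly one zero. This zero is simple, depends continuously on $\theta$, and satisfies (15). Zeros with large negative real part are obtained by replacing $\theta$ by $-\theta$. ∎

Suppose that $Z(\hat f)$ has infinitely many components. Then there are components $V_l\not\ni0$ with $\operatorname{dist}(0,V_l)\to\infty$. Apply Theorem 2.1 to $V_l$, taken with multiplicity one, and let $T_m^l$ be the resulting polynomials (7).

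Fix $U$ as in Lemma 4.1. Each sheet
$$\Sigma_k^\pm=\{t_k(\theta)\theta:\ \theta\in\pm U\}$$
is connected, and $\nabla\hat f\ne0$ on it. Hence it lies in one component of $Z(\hat f)$ and meets no other. Put $I_l^\pm=\{k:\Sigma_k^\pm\subset V_l\}$. For large $l$, the set $V_l$ contains none of the bounded zeros, so
$$T_m^l(\theta)=\sum_{k\in I_l^+}t_k(\theta)^{-m}+(-1)^m\sum_{k\in I_l^-}t_k(-\theta)^{-m},\qquad\theta\in U. \tag{18}$$
The set $I_l^+\cup I_l^-$ is non-empty, because $V_l$ meets almost every line $\mathbb C\theta$. Its least element tends to infinity with $l$. Therefore (15) gives, uniformly on $U$,
$$T_2^l(\theta)=w(\theta)^2\Big(\sum_{k\in I_l^+}\lambda_k^{-2}+\sum_{k\in I_l^-}\lambda_k^{-2}\Big)(1+o(1)),\qquad l\to\infty. \tag{19}$$

In particular, $T_2^l\not\equiv0$ for large $l$. Choose a subsequence along which $T_2^l/\|T_2^l\|$ converges to a quadratic form $Q\not\equiv0$. Formula (19) holds on every small cap of regular directions, so $Q/w^2$ is constant on each such cap. Thus the Lipschitz function $Q/w^2$ has zero gradient almost everywhere on the connected sphere, and it is a non-zero constant. Hence $w^2$ is a quadratic form, and $D-D$ is an ellipsoid.

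Together with Lemma 2.1, this proves item (i).

## 5 Proof of Theorem 3.2

If $D$ is the unit ball, the components of $Z(\hat\chi_D)$ are the quadrics $p\cdot p=j^2$, where $j$ runs over the positive zeros of the Bessel function $J_{d/2}$. There are infinitely many of them, and each is invariant under conjugation. So (6) forces $\operatorname{div}\hat g=\operatorname{div}\hat\chi_D$, and $\mathcal N(\chi_D)=1$. The same follows for all ellipsoids.

Conversely, suppose that $Z(\hat\chi_D)$ has infinitely many components. By Section 4, after a linear change of variables we have $w\equiv1$, and all directions are regular. Use (18) with $U=\mathbb S^{d-1}$, so that $I_l^+=I_l^-=I_l$. Put
$$\mu_m=\sum_{k\in I_l}\lambda_k^{-m},\qquad c_2(\theta)=c_1(\theta)+c_1(-\theta).$$
By (15),
$$t_k^{-m}=\lambda_k^{-m}\Big(1-\frac{mc}{\lambda_k}+\frac{m(m+1)c^2/2-mc_1}{\lambda_k^2}+O(\lambda_k^{-3})\Big).$$
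Since $c$ is odd, we obtain, with constants independent of $l$,
$$\begin{aligned}T_3^l&=-6c\,\mu_4+O(\mu_5),\\ T_2^l&=2\mu_2+(6c^2-2c_2)\mu_4+O(\mu_5),\\ T_4^l&=2\mu_4+(20c^2-4c_2)\mu_6+O(\mu_7).\end{aligned} \tag{20}$$

Let $\mathcal P_m$ be the space of restrictions to the sphere of homogeneous polynomials of degree $m$. These spaces are closed under uniform limits, and $1\in\mathcal P_2\subset\mathcal P_4$. Also, $\mu_{m+1}/\mu_m\to0$ as $l\to\infty$. So (20) implies
$$c\in\mathcal P_3,\qquad 3c^2-c_2\in\mathcal P_2,\qquad 5c^2-c_2\in\mathcal P_4.$$
Hence $c^2\in\mathcal P_4$. If $C$ is the cubic form extending $c$, it follows that $p\cdot p$ divides $C^2$. Since $p\cdot p$ is square-free for $d\ge2$, it divides $C$. Thus $c$ is linear.

By (12) and (16), $\kappa(-\theta)/\kappa(\theta)=e^{y\cdot\theta}$ for some $y\in\mathbb R^d$. The integral of the outer normal over $\partial D$ vanishes, so
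$$0=\int_{\mathbb S^{d-1}}\frac{y\cdot\theta}{\kappa(\theta)}\,d\theta=\frac12\int_{\mathbb S^{d-1}}\frac{(y\cdot\theta)(e^{y\cdot\theta}-1)}{\kappa(-\theta)}\,d\theta .$$
The last integrand is positive where $y\cdot\theta\ne0$. Hence $y=0$, and $\kappa$ is even. By Minkowski's uniqueness theorem, $\kappa$ determines a convex body up to translation; see [13]. So $D$ is centrally symmetric and, having constant width, is a ball.

If $D$ is not an ellipsoid, $\mathcal N(\chi_D)<\infty$ now follows from Lemma 2.1. This proves Theorem 3.2.

## 6 Proof of Theorem 3.3

Multiplying $f$ and $g$ by the same $e^{i\xi\cdot x}$, $\xi\in\mathbb R^d$, affects neither the hypotheses nor the conclusion. So we may assume that $\hat f(0)\ne0$. Since (14) is an open condition, it holds at some $\theta_0$ which is regular for both domains.

As in [3], we compare the large zeros. By Lemma 4.1, the imaginary parts of the zeros of $\hat f(t\theta)$ tend to $\operatorname{Im}c(\theta)/w(\theta)$ at both ends of the strip. By (14) and (16), this limit is non-zero at $\theta_0$. By (6), the corresponding limit for $g$ is the same up to sign. Using (3), we can make the signs agree. Then there are a cap $U$ around $\theta_0$ and a number $R$ with the following property: for $\theta\in U$, all zeros of $\hat f(t\theta)$ and $\hat g(t\theta)$ with $|t|>R$ lie strictly on one and the same side of the real axis.

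Let $Z$ be the polar divisor of $\hat g/\hat f$, and $Z^*$ its complex conjugate. By (6),
$$\operatorname{div}\hat g-\operatorname{div}\hat f=Z^*-Z,\qquad Z\le\operatorname{div}\hat f,\qquad Z\le\operatorname{div}\hat g^*. \tag{21}$$
Let $P$ be given by Theorem 2.1 for $Z$. For $\theta\in U$, the zeros of $P(t\theta)$ are common zeros of $\hat f(t\theta)$ and $\hat g^*(t\theta)$, so they lie in $|t|\le R$. By Jensen's formula, there are at most $n$ of them, with $n$ independent of $\theta$.

We show that $Z$ is algebraic. By (7), the matrix $(T_{m+j})_{m\ge2,\ 0\le j\le n}$ has rank at most $n$ on $U$. Its minors of order $n+1$ are homogeneous polynomials vanishing on $U$, so they vanish identically. Hence there are polynomials $q_0,\dots,q_n$, not all zero, with
$$\sum_{j=0}^nq_jT_{m+j}=0\qquad\text{for all }m\ge2 .$$
Passing to homogeneous parts, we may assume that each $q_j$ is zero or homogeneous of degree $n_0-j$, for some $n_0$. Then $Q=\sum q_j\not\equiv0$, and the power series $Q\sum_{m\ge2}T_m$ is a polynomial. By (8), $Q(p)\,p\cdot\nabla P(p)/P(p)$ is a polynomial as well. If $P(p)=0$, the logarithmic derivative of $t\mapsto P(tp)$ has a pole at $t=1$, and therefore $Q(p)=0$.

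Thus $Z$ is the divisor of a polynomial $\hat a$. Let $\mathcal A$ be the differential operator with symbol $\hat a$. We use the division theorem ([6], Theorem 7.3.2): if $\hat f/\hat a$ is entire, then $f=\mathcal Ab$ for a compactly supported distribution $b$, and the supports of $b$ and $f$ have the same convex hull.

The distribution $\mathcal A^*b$ is a solution for $f$. By (21), its Fourier transform $\hat a^*\hat b$ has the same divisor as $\hat g$. By Lemma 2.1, $\mathcal A^*b$ is associated to $g$. The convex hull of its support is again $\overline D$. This proves Theorem 3.3.

## 7 Proof of Theorem 3.4

By (9), at high frequencies $\hat f$ resembles an exponential sum. We first show that no component of the zero set of such a sum can stay on one side of a real line.

**Lemma 7.1**: *Let $x_1,\dots,x_m\in\mathbb R^2$, $m\ge2$, be distinct points forming a set which is not paired. Let*
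$$G(p)=\sum_{j=1}^m b_je^{ip\cdot x_j},\qquad p\in\mathbb C^2,\quad b_j\ne0. \tag{22}$$
*There is $C$, depending only on the $x_j$ and $|b_j|$, such that for every component $W$ of $Z(G)$ the set $\{\operatorname{Re}p:\ p\in W,\ |\operatorname{Im}p|<C\}$ is contained in no half-plane.*

*Proof.* The points are not collinear, so their convex hull is a polygon. Consider the rays from $0$ along the inner normals to its sides. If $\operatorname{Im}p$ is far from all these rays, then the term of one vertex dominates in (22). Thus, on $Z(G)$, the vector $\operatorname{Im}p$ stays within a distance $C_0$ of the rays.

We claim that $\operatorname{Im}W$ is unbounded along two non-parallel rays. Otherwise, in some real orthonormal coordinates $p=ze_1+se_2$, the function $\operatorname{Im}z$ is bounded on $W$. Then $\Lambda=\{z:(z,0)\in W\}$ is discrete. Since $\mathbb C^2\setminus W$ is pseudoconvex, the Hartogs function
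$$-\log\inf\{|s|:\ (z,s)\in W\}$$
is subharmonic or identically $-\infty$ on the connected set $\mathbb C\setminus\Lambda$. It equals $-\infty$ for large $|\operatorname{Im}z|$, and hence everywhere. So $W$ is a line $z=\mathrm{const}$. But $G$ can vanish on this line only if each value $e_2\cdot x_j$ occurs at least twice, that is, if the points are paired. The claim follows.

Take one of these two rays, and choose the coordinates so that $e_2$ is its direction. Put $\ell=\min_je_2\cdot x_j$. For $|\operatorname{Im}z|\le C_0+1$ and $\operatorname{Im}s\ge0$,
$$e^{-i\ell s}G(p)=G_0(z)+O(e^{-\varepsilon\operatorname{Im}s}),\qquad G_0(z)=\sum_{e_2\cdot x_j=\ell}b_je^{iz\,e_1\cdot x_j},\quad\varepsilon>0. \tag{23}$$
The functions $G_0(z_0+\cdot)$, with $|\operatorname{Im}z_0|\le C_0$ and arbitrary phases of the $b_j$, form a compact family of non-zero entire functions. So there is $\eta>0$ such that each such $z_0$ is the center of a disc $B$ of radius at most $1$ with $|G_0|\ge\eta$ on $\partial B$. By (23), there is a uniform $C_1$ such that $G\ne0$ for $z\in\partial B$, $\operatorname{Im}s>C_1$.

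Choose $(z_0,s_0)\in W$ with $|\operatorname{Im}z_0|\le C_0$ and $\operatorname{Im}s_0>C_1$. The projection of $W\cap(B\times\{\operatorname{Im}s>C_1\})$ to the half-plane $\operatorname{Im}s>C_1$ is proper with finite fibers. Its image is open, closed and non-empty, so the projection is onto.

In particular, $W$ contains a point $(z,s)$ with $z\in B$ for every $s$ with $\operatorname{Im}s=C_1+1$. A half-plane containing the real parts of all these points must have its boundary parallel to $e_2$. This cannot hold for both rays. We can take $C=C_0+C_1+3$. ∎

Now suppose that $Z(\hat f)$ has components $V_l\not\ni0$ with $\operatorname{dist}(0,V_l)\to\infty$.

*Reduction to two variables.* The regular directions for which $X_\theta$ is not paired form a non-empty open set. The function $\xi\mapsto\xi\cdot x_j(\xi/|\xi|)$ has gradient $x_j$, so the numbers $\theta\cdot x_j(\theta)$ are distinct for almost every $\theta$. Hence we can choose $\theta_0$ in this open set such that these numbers are distinct and every $V_l$ contains a point $z_l\theta_0$, $z_l\in\mathbb C$.

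By Lemma 2.2 (ii), $|\operatorname{Im}z_l|\le M$. Passing to a subsequence, and changing the sign of $\theta_0$ if necessary, we have $\operatorname{Re}z_l\to+\infty$.

If $u,v$ are non-parallel chords of $X_{\theta_0}$, then $(u\cdot\theta_0)v-(v\cdot\theta_0)u$ is a non-zero vector orthogonal to $\theta_0$. Choose a unit vector $\omega\perp\theta_0$ which is orthogonal to none of these vectors. The orthogonal projection to the plane spanned by $\theta_0,\omega$ is injective on $X_{\theta_0}$ and keeps non-parallel chords non-parallel. So the projected set is not paired.

Restrict $\hat f$ and $V_l$ to the complexification $\mathbb C^2$ of this plane. Each $V_l$ becomes a non-empty analytic curve. Let $C\ge M$ be a constant from Lemma 7.1 for the projected points and $|b_j|=|a_j(\theta_0)|$.

*A point of first contact.* Let $r_l$ be the least $r\ge1$ for which $V_l$ meets the compact set
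$$\{p\in\mathbb C^2:\ |\operatorname{Re}p-r\theta_0|\le\sqrt r,\ |\operatorname{Im}p|\le C\}.$$
It exists because of the point $z_l\theta_0$, and $r_l\to\infty$. Let $\xi_l+i\eta_l$ be a point of contact. By minimality, no point of $V_l$ with $|\operatorname{Im}p|\le C$ has its real part in the open disc with center $r_l\theta_0$ and radius $\sqrt{r_l}$. The point $\xi_l$ lies on the boundary of this disc, and $\xi_l/|\xi_l|\to\theta_0$.

Pass to a subsequence along which:

- the vectors $\eta_l$ converge;
- the discs, translated by $-\xi_l$, converge to an open half-plane $H$;
- $|\xi_l|^\nu\hat f(\xi_l+p)$ converges locally uniformly to a sum (22) with $|b_j|=|a_j(\theta_0)|$, as is possible by (9);
- the closed sets $V_l-\xi_l$ converge, in the sense of Kuratowski, to a set $V_\infty$.

Then $V_\infty$ is a non-empty subset of $Z(G)$, and none of its points has both $|\operatorname{Im}p|<C$ and $\operatorname{Re}p\in H$.

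Finally, $V_\infty$ is an analytic curve. Indeed, around any of its points choose a coordinate bidisc $B\times B'$ such that $G\ne0$ on $\partial B\times\overline{B'}$. In this bidisc, for large $l$, the curve $V_l-\xi_l$ is the zero set of a monic polynomial in the first variable. Its degree is bounded, and its coefficients are uniformly bounded holomorphic functions of the second variable. By Montel's theorem, $V_\infty$ has the same form.

So $V_\infty$ contains a component of $Z(G)$, which contradicts Lemma 7.1. Together with Lemma 2.1, this proves Theorem 3.4.

## 8 Proofs of Theorem 3.5 and Theorem 3.1 (ii)

We begin with item (i) of Theorem 3.5. Fix $N\ge1$ and put $b=\delta^{\gamma+2N}\chi_D$. Near $\partial D$, for $0\le j\le N$,
$$\Delta^jb=\delta^{\gamma+2N-2j}(C_j+O(\delta)),\qquad C_j>0.$$
Away from $\partial D$, the term $M^Nb$ dominates in $(\Delta+M)^Nb$ for large $M$. So $(\Delta+M)^Nb$ is a positive element of $S^\gamma(D)$. For small distinct $\varepsilon_k>0$, the same is true of all the functions
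$$\prod_{k=1}^N(\Delta+\sigma_k\varepsilon_k\partial_{x_1}+M)\,b,\qquad\sigma\in\{\pm1\}^N .$$
They have the same Fourier modulus. The quotient of any two of their transforms is a non-constant rational function, so no two are related by (2). Hence they represent at least $2^{N-1}$ association classes.

We turn to item (ii), whose case $n=1$ is Theorem 3.1 (ii). After a linear change of variables, all $D_k$ have the same constant width $w$. We first construct a positive function whose transform vanishes on infinitely many spheres, and then deform these spheres independently.

*Step 1: spheres of zeros.* Consider one piece $\Omega=D_k$. Its support function is $h(\xi)=w|\xi|/2+\varphi(\xi)$, where $\varphi$ is odd. Take a large odd integer $q$, the same for all pieces, and put $r=w/(2q)$. Then
$$h'(\xi)=(q-1)r|\xi|+\varphi(\xi)$$
is the support function of a smooth convex domain $\Omega'$ of positive curvature. Moreover, $\Omega=\Omega'+B_r$, where $B_r$ is the open ball of radius $r$ centered at $0$.

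Choose an integer $N\ge0$ with $\nu_1=(\nu+2N)/q\ge(d+1)/2$, and put
$$a(x)=(r^2-|x|^2)^{\nu_1-(d+1)/2}\chi_{B_r}(x).$$
By Lemma 2.2 (iii),
$$\hat a(t\theta)=X+Y,\qquad X=e^{irt}A_1(it),\quad Y=e^{-irt}A_1(-it),$$
where $A_1$ does not depend on $\theta$. It has an expansion (11) with $\nu_1$ in place of $\nu$ and with positive leading coefficient. We shall find a distribution $b$, supported in $\overline{\Omega'}$, such that
$$\hat b(t\theta)=e^{it\varphi(\theta)}\sum_{j=0}^{q-1}(-1)^jX^{q-1-j}Y^j+O(t^{-\infty}),\qquad t\to+\infty. \tag{24}$$

The terms $j=0$ and $j=q-1$ add up to
$$e^{ith'(\theta)}A_1(it)^{q-1}+e^{-ith'(-\theta)}A_1(-it)^{q-1}.$$
By Lemma 2.3 (i), this is, up to $O(t^{-\infty})$, the transform of a function in $E^{\gamma'}(\Omega')$, where $\gamma'=(q-1)\nu_1-(d+1)/2$.

Each remaining term, cut off near $\xi=t\theta=0$, is a symbol multiplied by $e^{i\varphi(\xi)+imr|\xi|}$ with $|m|\le q-3$. By integration by parts, its inverse transform is smooth outside the compact set
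$$\{\nabla\varphi(\theta)+mr\theta:\ \theta\in\mathbb S^{d-1}\},$$
and decreases rapidly at infinity with all derivatives. Since $\nabla\varphi$ is even, each point of this set lies strictly between the two boundary points
$$\nabla h'(\pm\theta)=\nabla\varphi(\theta)\pm(q-1)r\theta$$
of $\Omega'$. By strict convexity, the set lies in $\Omega'$. Multiply the inverse transform by a function in $C_c^\infty(\Omega')$ equal to $1$ near this set. This changes it only by a Schwartz function. Summing all the terms, we obtain (24).

The distribution $f_0=\Delta^N(a*b)$ is supported in $\overline\Omega$. Since $q$ is odd, the product of $X+Y$ and the sum in (24) is $X^q+Y^q$. Hence
$$\hat f_0(t\theta)=e^{ith(\theta)}A_2(it)+e^{-ith(-\theta)}A_2(-it)+O(t^{-\infty}),\qquad A_2(s)=s^{2N}A_1(s)^q .$$
The expansion of $A_2$ begins with a positive multiple of $s^{-\nu}$. By Lemma 2.3 and (12), $f_0\in E^\gamma(\Omega)$, with $\rho>0$ on $\partial\Omega$.

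Let $\psi\in C^\infty(\mathbb R^d)$ be positive in $\Omega'$ and zero elsewhere. Then $a*\psi$ is smooth, positive in $\Omega$, and zero elsewhere. For large $M$,
$$\operatorname{Re}f_0+M\,a*\psi=a*(\Delta^N\operatorname{Re}b+M\psi)$$
is therefore a positive element of $S^\gamma(\Omega)$. Its transform is divisible by $\hat a$.

Let $f=\delta^\gamma\rho\chi_D$ be the sum of these functions over all pieces. The function $\hat a$ is an entire function of $p\cdot p$, and by its asymptotics it changes sign infinitely often along a real ray. Thus the transform of each piece of $f$ vanishes on the complex spheres $p\cdot p=\tau_k^2$, for a sequence $1<\tau_1<\tau_2<\cdots$ tending to infinity.

*Step 2: deformation of the spheres.* For a finite set $J$ of positive integers, define $f_J$ by
$$\hat f_J(p)=\hat f(p)\prod_{k\in J}\frac{ip_1}{p\cdot p-\tau_k^2}. \tag{25}$$
Apply this formula to each piece separately. By the division theorem quoted in Section 6, the result is a real distribution supported in the closure of that piece. At $p=t\theta$, $s=it$, the $k$-th factor in (25) equals $-s\theta_1/(s^2+\tau_k^2)$. It is invariant under $(s,\theta)\mapsto(-s,-\theta)$ and expands in powers of $1/s$, so it preserves the form (10), (11). By Lemma 2.3, $f_J=\delta^\gamma\rho_J\chi_D$ with real $\rho_J\in C^\infty(\overline D)$.

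Choose $0<\varepsilon_k<2^{-k}$ so that
$$\varepsilon_k\sum_{\max J=k}\|\rho_J\|_{C^k(\overline D)}\le2^{-k-1}\min_{\overline D}\rho. \tag{26}$$
The quadrics
$$Q_k^\pm=\{p:\ p\cdot p\pm i\varepsilon_kp_1=\tau_k^2\}$$
are irreducible and pairwise distinct, and conjugation exchanges $Q_k^+$ and $Q_k^-$. By avoiding countably many values of each $\varepsilon_k$, we ensure that none of them is a component of $Z(\hat f)$.

For a sequence of signs $\sigma=(\sigma_k)$, put
$$g_\sigma=\sum_J\Big(\prod_{k\in J}\sigma_k\varepsilon_k\Big)f_J,\qquad f_\emptyset=f.$$
By (26), the corresponding series of the $\rho_J$ converges in $C^\infty(\overline D)$, and its sum is at least $\frac12\min\rho$. So $g_\sigma$ is a positive element of $S^\gamma(D)$. Off the spheres $p\cdot p=\tau_k^2$,
$$\hat g_\sigma(p)=\hat f(p)\prod_{k\ge1}\frac{p\cdot p+i\sigma_k\varepsilon_kp_1-\tau_k^2}{p\cdot p-\tau_k^2}. \tag{27}$$
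For real $p$, the modulus of the right-hand side does not depend on $\sigma$.

The set $Z(\hat g_\sigma)$ contains $Q_k^{\sigma_k}$ but not $Q_k^{-\sigma_k}$. Hence $g_\sigma$ and $g_{\sigma'}$ can be associated only if $\sigma'=\pm\sigma$. The functions $g_\sigma$ with $\sigma_1=1$ form the required continuum. This proves Theorem 3.5 and Theorem 3.1 (ii).

**Remark 8.1**: *Let $n=1$, and let $\sigma$, $\sigma'$ agree at infinitely many places and differ at infinitely many places. By (27), both $\hat g_{\sigma'}/\hat g_\sigma$ and $\hat g_{\sigma'}^*/\hat g_\sigma$ have infinitely many polar components. So this pair is not of the form (4), even up to association, and Theorem 3.3 fails without condition (14).*
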